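# On the Limits of Removing Pessimistic Coupling Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvable pessimistic linear bilevel problems with coupling constraints have polynomial-size reformulations without such constraints, provided that the leader acts only on the follower's right-hand side and cannot make the follower infeasible. We determine what remains of this, for bounded problems with rational data, if the leader may set the follower's costs or make the follower infeasible. The feasible set then need not be closed, so one has to admit limits of minimizing sequences as solutions. We prove that these limits always form the solution set of a polynomial-size linear bilevel problem in the original leader variables if and only if $\mathrm{NP}\subseteq\mathrm{P/poly}$. The lower bound holds for solvable instances with a single coupling constraint. In contrast, polynomial size is always possible with one additional leader variable, and with none if the feasible set is closed. Moreover, deciding solvability becomes $\Delta_2^p$-complete. Hence, no polynomial-time optimistic linear reformulation preserves solvability unless the polynomial hierarchy collapses.

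**Keywords.** Pessimistic bilevel optimization, coupling constraints, reformulations, lower bounds.

## 1. Introduction

In a bilevel problem, a leader commits to a decision and a follower answers it optimally. If the answer is not unique, the optimistic model lets the leader pick one, whereas the pessimistic model protects the leader against all of them. Upper-level constraints that involve the answer are called coupling constraints. We refer to Dempe [5] for background.

For linear problems, these distinctions matter less than one might expect. Zeng [24] turns pessimistic problems into optimistic ones, and Henke et al. [10] remove coupling constraints from optimistic problems; see also Sugishita and Carvalho [21]. Building on [10, 24], Henke et al. [11] show that the four resulting models can be converted into each other in polynomial time. The conversions add leader variables and preserve the optimal solutions after projection.

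This note concerns two hypotheses of [11]. The first is that the follower is feasible for every decision of the leader. As pointed out there, Wiesemann et al. [23] do not require this, so that coupling constraints may hold vacuously. The second is that the leader does not influence the follower's costs, which excludes prices and incentives. Without these hypotheses, feasible sets of pessimistic problems need not be closed. This is well known [23], and describing the closure is a classic topic of generalized semi-infinite optimization; see Günzel et al. [9]. We ask what it costs to pass to the closure.

Some limits of the equivalence are known. Ketkov and Prokopyev [16] and Buchheim and Duer [4] separate the optimistic from the pessimistic model for followers of fixed dimension. Aussel et al. [2] observe that direct penalization can fail with several followers. The work closest to ours is by Sugishita and Carvalho [22]. They show that optimistic coupling constraints cannot be removed in polynomial time while preserving feasibility unless $\mathrm P=\mathrm{NP}$. They also show that solvability is DP-complete for optimistic linear bilevel problems and $\Delta_k^p$-complete for $k\ge3$ levels. Their obstruction concerns running time and relies on infeasible instances. We are not aware of an earlier superpolynomial bound on the *size* of a bilevel reformulation of solvable pessimistic instances.

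Our main contribution is such a bound, under a complexity assumption that we prove to be necessary. For each of the two hypotheses, we give solvable instances with one coupling constraint that violate only this hypothesis. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, their polynomial-size linear bilevel reformulations in the original leader variables must lose optimal solutions or create new ones far from the feasible set (Theorem 3.3). For bounded instances, we then prove matching upper bounds (Theorem 4.4). We also show that deciding solvability is $\Delta_2^p$-complete (Theorem 3.4), which is an obstruction that additional variables do not remove. Recall that $\mathrm{NP}\subseteq\mathrm{P/poly}$ means that NP has polynomial-size Boolean circuits, and that this would collapse the polynomial hierarchy [15].

## 2. Problem Statement

Let $Y(x)$ be the feasible set and $S(x)$ the set of optimal solutions of the linear program

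$$\min_y\ (f+Ex)^\top y\quad\text{s.t.}\quad Cx+Dy\ge b. \tag{1}$$

We study the pessimistic problem

$$\min_{x\in X}\ c^\top x\quad\text{s.t.}\quad Ax+By\ge a\ \text{ for all }y\in S(x) \tag{2}$$

with $m\ge1$ coupling constraints. A point $x\in X$ with $S(x)=\emptyset$ is feasible. The *size* of a problem is its binary encoding length, and $[m]:=\{1,\dots,m\}$.

**Standing Assumption.** In (1) and (2),

1. all data are rational and $X$ is a non-empty polytope given by inequalities;
2. $Dy\ge0$ implies $y=0$, so that every $Y(x)$ is compact, though possibly empty.

The setting of [11] has $E=0$ and $Y(x)\ne\emptyset$ on $X$. We single out two extensions. An instance is of **type I** if $E=0$. It is of **type II** if $C=0$ and the follower's fixed feasible set is non-empty.

Let $\mathcal F$ be the feasible set of (2), $v^*$ its infimum, and $\mathcal S$ its set of optimal solutions. The instance is *solvable* if $\mathcal S\neq\emptyset$. The set of *limit solutions* is

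$$\mathcal L:=\operatorname{arg\,min}\{c^\top x: x\in\operatorname{cl}\mathcal F\}.$$

It consists of the accumulation points of minimizing sequences and is non-empty whenever $\mathcal F$ is. If $\mathcal F$ is closed, then $\mathcal L=\mathcal S$.

As targets of a reformulation, we allow all four models of [11]. A *standard problem* has rational data and a lower level (1) with $E=0$. Its leader chooses $x$ from a polyhedron, subject to $S(x)\neq\emptyset$. In the optimistic version, the leader minimizes

$$c^\top x+\min\{d^\top y: y\in S(x),\ Ax+By\ge a\}.$$

In the pessimistic version, the leader minimizes $c^\top x+\max\{d^\top y:y\in S(x)\}$ subject to the coupling constraints in (2). Coupling constraints may be absent, and no boundedness is assumed. As in [11], solutions are vectors $x$. Optimal solutions must have a finite objective value.

**Lemma 2.1.** *The set of optimal solutions of a standard problem is a finite union of polyhedra. In particular, it and all its projections are closed. Feasibility and objective value of a rational point can be determined in polynomial time.*

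*Proof.* Let $\varphi(x)$ be the follower's optimal value, so that $S(x)=\{y:Dy\ge b-Cx,\ f^\top y\le\varphi(x)\}$. The leader's objective and each pessimistic coupling constraint are evaluated by a linear program whose right-hand side is affine in $(x,\varphi(x))$. On the polyhedron of feasible right-hand sides, the value of a linear program is either identically infinite or continuous and piecewise affine. This also applies to $\varphi$, and the claims follow. ∎

The lemma explains why limit solutions are needed. Let $X=[0,1]$ and $c=0$, and impose the coupling constraint $y\ge1$. If $Y(x)=\{y:x\le y\le0\}$, or if the follower maximizes $xy$ over $[0,1]$, then $\mathcal S=(0,1]$. No standard problem has this solution set.

The next lemma uses the usual complementarity patterns to describe $\mathcal F$ and its closure.

**Lemma 2.2.** *For every instance of (2), there are an integer $r$ of polynomial magnitude and sets $R_\pi$, $\pi\in\{0,\dots,2^r-1\}$, with the following properties, where $P_\pi:=\operatorname{cl}R_\pi$.*

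1. *$\mathcal F=\bigcup_\pi R_\pi$ and $\operatorname{cl}\mathcal F=\bigcup_\pi P_\pi$.*
2. *$R_\pi$ is the projection of the solution set of a system of weak and strict linear inequalities that is computable in polynomial time.*
3. *$P_\pi$ is a polytope described by inequalities each of which has polynomial size.*
4. *For rational $x$, both $x\in P_\pi$ and $x\in\mathcal F$ are decidable in polynomial time. Hence, deciding $x\in\operatorname{cl}\mathcal F$ is in NP.*

*Proof.* By Farkas' lemma, $Y(x)=\emptyset$ holds if and only if $\lambda^\top(b-Cx)>0$ for some vertex $\lambda$ of $\{\lambda\ge0:D^\top\lambda=0,\ \mathbf 1^\top\lambda=1\}$. A vertex can be computed from its support. For each vertex, we take the system $x\in X$, $\lambda^\top(b-Cx)>0$.

For a set $I$ of rows of $D$, let $Y_I(x)$ be the face of $Y(x)$ on which these rows are tight. For row sets $I$ and $J_1,\dots,J_m\supseteq I$, we take the following system in $x\in X$, $\lambda$, and $(y^i,\mu^i)_{i\in[m]}$:

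$$\begin{aligned}
&D^\top\lambda=f+Ex, &&\lambda_j>0\ \ (j\in I), &&\lambda_j=0\ \ (j\notin I),\\
&D^\top\mu^i=B_{i\cdot}^\top, &&\mu^i_j\ge0\ \ (j\notin I), &&\mu^i_j=0\ \ (j\notin J_i),\\
&y^i\in Y_{J_i}(x), &&A_{i\cdot}x+B_{i\cdot}y^i\ge a_i.
\end{aligned}$$

By complementary slackness, any solution has $S(x)=Y_I(x)$, and $y^i$ minimizes $B_{i\cdot}y$ over this face. Thus $x\in\mathcal F$. Conversely, let $x\in\mathcal F$ with $Y(x)\neq\emptyset$. Choose an optimal dual solution $\lambda$ of (1) and let $I$ be its support. Let $(y^i,\mu^i)$ be an optimal primal-dual pair for minimizing $B_{i\cdot}y$ over $Y_I(x)$, and let $J_i$ be the rows tight at $y^i$. This solves the system.

We encode the row sets in the bits of $\pi$ and assign an infeasible system to all unused indices. This proves (1) and (2).

Feasibility of each system is decidable by linear programming. If it is feasible, its solutions are dense in the polyhedron obtained by relaxing the strict inequalities. Then $P_\pi$ is the projection of this polyhedron. This gives the membership test for $P_\pi$. It also gives (3), because facet and vertex complexity are polynomially related [20, Theorem 10.2]. Finally, $x\in\mathcal F$ is decided by $m+1$ linear programs. ∎

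## 3. Two Lower Bounds

We first bound the size of reformulations in the original leader variables. We then rule out efficient optimistic reformulations that preserve solvability, in any number of variables.

### 3.1. From Independent Sets to a Single Coupling Constraint

Both extensions can express a strict reverse convex constraint.

**Lemma 3.1.** *Let $\psi=\psi_0+\sum_{j=1}^p\max\{0,\psi_j\}$ with $p\geq1$ and rational affine functions $\psi_j$. There are instances of type I and of type II, each of polynomial size and with one coupling constraint, for which $\mathcal F=\{x\in X:\psi(x)>0\}$.*

*Proof.* For type I, let $f=0$ and

$$Y(x)=\Big\{y\ge0:\ y_j\ge\psi_j(x)\ (j\in[p]),\ \ \psi_0(x)+\sum_j y_j\le0\Big\}.$$

This set is empty if and only if $\psi(x)>0$. The coupling constraint $y_1\le-1$ holds exactly in this case.

For type II, let the follower maximize $\sum_{j=0}^p\psi_j(x)y_j$ subject to $0\le y_j\le y_0\le1$ for $j\in[p]$. For fixed $y_0$, the best value is $y_0\psi(x)$. Hence, all optimal responses satisfy the coupling constraint $y_0\ge1$ if and only if $\psi(x)>0$. ∎

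Fix integers $1\le k<N$. The leader's variables are $x=(z,w,t)$, where $z$ has one entry for each two-element subset of $[N]$, $w\in\mathbb R^N$, and $t\in\mathbb R$. The polytope $X$ is given by

$$-1\le z_{ij}\le1,\qquad 0\le w_i\le t\le1,\qquad w_i+w_j\le t+1-z_{ij}.$$

We set $c=0$ and

$$\psi(x)=\sum_{i}\max\{0,2w_i-t\}-kt-2\sum_{i<j}\big(1-|z_{ij}|\big).$$

Since $|z|=-z+\max\{0,2z\}$, Lemma 3.1 applies. Let $\mathcal I_{N,k}$ be either of the two resulting instances. It has $O(N^2)$ variables and constraints, and $\mathcal S=\{x\in X:\psi(x)>0\}$.

For a graph $H$ on $[N]$, let $x^H=(z^H,0,0)\in X$, where $z^H_{ij}=1$ for edges and $z^H_{ij}=-1$ for non-edges. The instance does not depend on $H$. It places a different polyhedral containment question at each of the points $x^H$; the hardness of such questions goes back to Freund and Orlin [8].

**Lemma 3.2.** *If $H$ has an independent set with more than $k$ vertices, then $x^H\in\operatorname{cl}\mathcal S$. Otherwise, $\|x-x^H\|_\infty>1$ for all $x\in\mathcal S$.*

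*Proof.* Let $I$ be independent with $|I|>k$. For $0<t\le1$, the point $(z^H,t\mathbf 1_I,t)$ lies in $X$ and has $\psi=(|I|-k)t>0$. It tends to $x^H$ as $t\to0$.

Now suppose that no such set exists, and let $x\in X$ satisfy $\|x-x^H\|_\infty\le1$. Then $z_{ij}\ge0$ for every edge $ij$. Put $u_i=2w_i-t$. We have $u_i\le t$ and, for every edge $ij$,

$$u_i+u_j\le2(1-z_{ij})=2(1-|z_{ij}|).$$

Let $I=\{i:u_i>0\}$. The vertices of $I$ without a neighbor in $I$ form an independent set, so they contribute at most $kt$ to $\sum_{i\in I}u_i$. Every other vertex of $I$ lies on an edge inside $I$. Summing over these edges gives

$$\sum_{i\in I}u_i\le kt+2\sum_{i<j}(1-|z_{ij}|).$$

Thus $\psi(x)\le0$, i.e., $x\notin\mathcal S$. ∎

Applied to the edgeless graph $H_0$, the lemma shows that $\mathcal I_{N,k}$ is solvable.

**Theorem 3.3.** *Suppose that, for all $1\le k<N$, there is a standard problem of size polynomial in $N$ with the same leader variables as $\mathcal I_{N,k}$ such that*

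1. *every point of $\mathcal S$ is optimal for it, and*
2. *each of its optimal solutions has $\ell_\infty$-distance less than $1$ from $\mathcal S$.*

*Then $\mathrm{NP}\subseteq\mathrm{P/poly}$. If these problems can be computed in time polynomial in $N$, then $\mathrm P=\mathrm{NP}$.*

*Proof.* Let $\mathcal T$ be the solution set of the standard problem. It is closed by Lemma 2.1, so it contains $\operatorname{cl}\mathcal S$. By Lemma 3.2, $x^H\in\mathcal T$ holds if and only if $H$ has an independent set with more than $k$ vertices. In particular, $x^{H_0}\in\mathcal T$.

Hence, $x^H\in\mathcal T$ if and only if $x^H$ is feasible and has the same objective value as $x^{H_0}$. Given the standard problem, this is decidable in polynomial time by Lemma 2.1. The standard problems for $k=1,\dots,N-1$ therefore form polynomial advice for the NP-complete independent set problem on $N$ vertices. If they can be computed in polynomial time, no advice is needed. ∎

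The tolerance in (2) is large, since all variables range within $[-1,1]$.

### 3.2. From Lexicographic Satisfiability to Solvability

The class $\Delta_2^p$ consists of the problems decidable in polynomial time with an NP oracle. Krentel [17] proves that it is $\Delta_2^p$-complete to decide whether a Boolean formula is satisfiable with a lexicographically largest satisfying assignment that ends in $1$.

**Theorem 3.4.** *Deciding whether (2) is solvable is $\Delta_2^p$-complete. Hardness holds for type I with one coupling constraint, and for type II with the unit cube as the follower's feasible set.*

*Proof.* By Lemma 2.2, it is in NP to decide whether $\mathcal F$ contains a point with $c^\top x\le\theta$, and the same holds for $\operatorname{cl}\mathcal F$. One query settles feasibility. If $\mathcal F\ne\emptyset$, then $v^*$ is the minimum of $c^\top x$ over some $P_\pi$ and has polynomial size. We find it by binary search and continued fractions [20]. A last query asks whether $\mathcal F$ contains a point with $c^\top x\le v^*$.

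For hardness, we add auxiliary variables to the formula and obtain the following version of Krentel's problem. We are given a 3-CNF formula in $z_1,\dots,z_N$, with repeated literals allowed, and an index $k\le N$. Let $V$ be the maximum of $\operatorname{val}(z)=\sum_{i\le k}2^{k-i}z_i$ over all satisfying assignments. The question is whether $V$ exists and is odd.

Let $X$ consist of all $(z,t)\in[0,1]^N\times[0,\tfrac14]$ for which the three literals $z_i$ or $1-z_i$ of each clause sum to at least $1$. This set contains $(\tfrac12\mathbf 1,0)$. The leader minimizes $2^kt-\operatorname{val}(z)$. We construct followers with two properties.

- (a) If $(z,t)$ is feasible, then $\|z-\hat z\|_\infty\le t$ for some binary vector $\hat z$.
- (b) For binary $z$, a point $(z,t)\in X$ is feasible if and only if $t>0$ or $z_k=1$.

For type I, let $f=0$ and

$$Y(z,t)=\Big\{y:\ 0\le y_i\le z_i,\ \ y_i\le1-z_i,\ \ \sum_iy_i\ge t\Big\}.$$

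The coupling constraint is $\sum_iy_i\le z_k-1$. Put $h(z)=\sum_i\min\{z_i,1-z_i\}$. The follower is infeasible if and only if $h(z)<t$. Otherwise, the coupling constraint amounts to $h(z)=0$ and $z_k=1$. This gives (a) and (b).

For type II, let the follower maximize $ty_0+\sum_i(2z_i-1)y_i$ over $[0,1]^{N+1}$. The coupling constraints are $y_0+z_k\ge1$ and $-t\le z_i-y_i\le t$ for $i\in[N]$. Some optimal response is binary, which gives (a). For binary $z$, every optimal response has $y_i=z_i$. Moreover, $y_0=1$ if $t>0$, whereas $y_0$ is arbitrary if $t=0$. This gives (b).

Now let $(z,t)$ be feasible. The vector $\hat z$ from (a) satisfies the formula, because its literals sum to at least $1-3t>0$ in each clause. Thus, an unsatisfiable formula yields an infeasible instance. For a satisfiable formula,

$$2^kt-\operatorname{val}(z)\ \ge\ 2^kt-\operatorname{val}(\hat z)-(2^k-1)t\ \ge\ t-V.$$

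By (b), we can take a maximizing assignment and let $t\downarrow0$, so $v^*=-V$. This value is attained exactly at feasible points $(z,0)$ with $z$ a maximizing assignment. By (b), such a point exists if and only if $V$ is odd. ∎

**Corollary 3.5.** *Unless the polynomial hierarchy collapses, no polynomial-time algorithm maps every instance of type I to an optimistic standard problem that is solvable exactly if the instance is. The same holds for type II. Coupling constraints and additional variables are allowed in the standard problem.*

*Proof.* Solvability of optimistic standard problems belongs to DP, the class of intersections of an NP and a coNP language [22, Theorem 4.4]. Such an algorithm would give $\mathrm{coDP}\subseteq\Delta_2^p\subseteq\mathrm{DP}$. By Kadin [14], $\mathrm{DP}=\mathrm{coDP}$ collapses the polynomial hierarchy. ∎

Under the hypotheses of [11], such an algorithm does exist by Theorem 3.3 of that paper.

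## 4. Matching Reformulations without Coupling Constraints

We now show that Theorem 3.3 is tight. We construct an exact penalty function from a membership test and let the follower evaluate it. Figure 1 shows the steps.

$$\begin{array}{ccc}
\boxed{\text{Pessimistic problem (2)}}&\xrightarrow{\ \text{Lemma 2.2}\ }&\boxed{\text{Union of polytopes}}\\[1ex]
{\scriptstyle\text{Theorem 4.4}}\ \big\downarrow&&\big\downarrow\ {\scriptstyle\text{Proposition 4.2}}\\[1ex]
\boxed{\text{No coupling constraints}}&\xleftarrow{\ \text{Lemma 4.3}\ }&\boxed{\text{Zero set of a max-circuit}}
\end{array}$$

**Figure 1.** Steps of the construction.

### 4.1. From Membership Tests to Penalty Functions

A *max-circuit* has inputs $1,x_1,\dots,x_n$ and a sequence of gates. Each gate computes $u+v$, $u-v$, $u/2$, or $\max\{u,v\}$ from inputs or earlier gates. This is a variant of the max-affine arithmetic programs of Hertrich and Sering [13]. Minima and absolute values take $O(1)$ gates, and multiplication by a dyadic constant with $j$ bits takes $O(j)$ gates.

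Let $\mathcal H_\ell$ be the set of all $h\in\mathbb Z^{n+1}$ with $\|h\|_\infty\le2^\ell$. An *$\ell$-cell* is a maximal subset of $\mathbb R^n$ on which all functions $h^\top(1,x)$, $h\in\mathcal H_\ell$, have constant sign. By the usual bound for hyperplane arrangements, there are at most $(2|\mathcal H_\ell|+1)^n=2^{O(n^2\ell)}$ such cells.

**Lemma 4.1.** *Let a max-circuit have at most $N$ gates, and let $\ell\ge2N+1$. On each $\ell$-cell, its output has constant sign and equals an affine function with coefficients in $2^{-N}\mathbb Z$.*

*Proof.* Fix a cell. We claim that the $j$-th gate is affine on it, with coefficients in $2^{-j}\mathbb Z\cap[-2^j,2^j]$. After multiplication by $2^N$, every such function, and every difference of two of them, has its coefficient vector in $\mathcal H_\ell$. Its sign is therefore constant on the cell. In particular, a maximum gate selects the same argument throughout the cell, and the claim follows by induction. ∎

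The next result turns a test for short rational points into a continuous function that is exact at all real points. Locating real points in an arrangement by discrete means goes back to Meyer auf der Heide [19] and Fournier and Koiran [6]. We use the decomposition of Frank and Tardos [7], digit extraction as in Bartlett et al. [3], and the union bound of Adleman [1]. The difficulty is that rounding is discontinuous, whereas max-circuits are continuous.

We need the following theorem of Lenstra et al. [18]. Given $\alpha\in\mathbb Q^d$ and a rational $\eta\in(0,1)$, a deterministic polynomial-time algorithm finds $p\in\mathbb Z^d$ and $q\in\mathbb Z$ with

$$1\le q\le2^{d^2}\eta^{-d},\qquad\|q\alpha-p\|_\infty\le\eta. \tag{3}$$

**Proposition 4.2.** *There is a polynomial $\beta$ with the following property. Let $W\subseteq\mathbb R^n$ be a finite union of polyhedra, each given by inequalities $h^\top(1,x)\ge0$ with $h\in\mathcal H_\ell$. Suppose that a Boolean circuit with $s$ gates decides membership in $W$ for all rational points of size at most $\beta(n,\ell)$. Then a max-circuit with $\operatorname{poly}(n,\ell,s)$ gates computes a function $G\ge0$ with $G^{-1}(0)=W$.*

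*Given $n$, $\ell$, and the Boolean circuit, a randomized algorithm outputs such a max-circuit in time $\operatorname{poly}(n,\ell,s)$ with probability at least $3/4$.*

*Proof.* Set

$$d=n+1,\qquad\varepsilon=2^{-\ell-d},\qquad Q=2^{d^2}(2/\varepsilon)^d,\qquad\gamma=\frac{\varepsilon}{2Q}.$$

Let $R$ be the least power of two with $R\ge2d^2$. Fix shifts $\theta_1,\dots,\theta_d\in\{0,\gamma/R,\dots,(R-1)\gamma/R\}$.

*Step 1: A discontinuous procedure.* Start with $u^1=(1,x)$. As long as $u^k\ne0$, round $k$ sets

$$\nu_k=\|u^k\|_\infty,\qquad v=u^k/\nu_k,\qquad\alpha_i=\gamma\lfloor(v_i+\theta_k)/\gamma\rfloor.$$

It obtains $(p^k,q_k)$ from (3) with $\eta=\varepsilon/2$ and sets

$$u^{k+1}=q_ku^k-\nu_kp^k. \tag{4}$$

Since $\|\alpha-v\|_\infty\le\gamma$ and $q_k\le Q$, we have $\|q_kv-p^k\|_\infty\le\varepsilon<1$. Hence, $\|u^{k+1}\|_\infty\le\varepsilon\nu_k$ and $\|p^k\|_\infty\le Q$. If $v_i\in\{0,\pm1\}$, integrality forces $p^k_i=q_kv_i$. The support of $u^{k+1}$ is thus strictly smaller than that of $u^k$, and $u^{K+1}=0$ for some $K\le d$.

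For $h\in\mathcal H_\ell$, Equation (4) gives

$$q_k\,h^\top u^k=\nu_k\,h^\top p^k+h^\top u^{k+1},\qquad|h^\top u^{k+1}|\le d2^\ell\varepsilon\nu_k<\nu_k.$$

Therefore, $h^\top u^1$ has the sign of the first nonzero integer among $h^\top p^1,\dots,h^\top p^K$, and it is zero if there is none.

Let $M=4d2^\ell Q$ and $z^k=\sum_{j\le k}M^{k-j}p^j$. Since $|h^\top p^j|\le M/4$, the number $h^\top z^k$ has the sign of the first nonzero integer among $h^\top p^1,\dots,h^\top p^k$, and it is zero if there is none. Consequently,

$$\operatorname{sign}h^\top z^k\in\{0,\operatorname{sign}h^\top u^1\}\quad(k\le K),\qquad\operatorname{sign}h^\top z^K=\operatorname{sign}h^\top u^1. \tag{5}$$

For $z=(z_0,z')$, let $\chi(z)=1$ if $z_0>0$ and $z'/z_0\notin W$, and let $\chi(z)=0$ otherwise. The vectors $z^k$ have size polynomial in $n$ and $\ell$, which determines $\beta$.

By (5), every inequality $h^\top u^1\ge0$ is inherited by all $z^k$. Moreover, $z^K$ has the same signs as $u^1$, including a positive first entry. Hence,

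$$x\in W\ \Longrightarrow\ \chi(z^k)=0\text{ for all }k\le K,\qquad\quad x\notin W\ \Longrightarrow\ \chi(z^K)=1. \tag{6}$$

The first implication uses that $W$ is given by weak inequalities. It spares us from detecting the last round.

*Step 2: A continuous simulation.* We build a max-circuit with $d$ rounds. In round $k$, it computes $\nu=\nu_k$ and stores each bit $\sigma\in\{0,1\}$ as the number $\nu\sigma$.

Define $T$ by $2^T=4/\gamma$, and let $\Gamma=2^{T+1}R$. For $\nu>0$, the number $\alpha_i$ is determined by the first $T$ binary digits of

$$\rho_i=(v_i+1+\theta_k)/4\in[0,1).$$

To extract them, the circuit starts with $\xi=(u^k_i+(1+\theta_k)\nu)/4$ and repeats the following $T$ times:

$$\Delta\leftarrow2\xi-\nu,\qquad\delta\leftarrow\min\{\nu,\max\{0,\Gamma\Delta\}\},\qquad\xi\leftarrow2\xi-\delta.$$

We call $\Gamma|\Delta|-\nu$ the *margin* of the step. If $\nu=0$, the first margin is zero. If $\nu>0$ and the first $j$ margins are positive, then step $j$ produces $\delta=\nu\sigma$, where $\sigma$ is the $j$-th digit. Afterwards, $\xi/\nu$ is the fractional part of $2^j\rho_i$.

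On stored bits, conjunction is a minimum and negation is subtraction from $\nu$. A bit from an earlier round $j$ is rescaled by $\nu_k\sigma=\min\{\nu_k,\nu_j\sigma\}$, which is valid since $\nu_k\le\nu_j$. We can thus simulate polynomial-size Boolean circuits for $p^k$, $q_k$, $z^k$, and $\chi(z^k)$.

To evaluate (4), note that $\nu p^k_i$ is a fixed linear combination of stored bits. Likewise, $q_ku^k_i$ is a fixed linear combination of the products

$$\sigma u^k_i=\max\{-\nu\sigma,\min\{u_i^k,\nu\sigma\}\},$$

where $\sigma$ runs over the bits of $q_k$.

Let $\mu_k$ be the minimum of all margins in rounds $1,\dots,k$. Let $\omega_k$ be the gate meant to store $\chi(z^k)$. By induction, $\mu_k>0$ implies that $k\le K$, that the first $k$ rounds are simulated exactly, and that $\omega_k=\nu_k\chi(z^k)$. The circuit outputs

$$g_\theta=\sum_{k=1}^d\max\{0,\min\{\mu_k,\omega_k\}\}\ \ge\ 0.$$

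By (6), $g_\theta$ vanishes on $W$ for every choice of shifts. The number of gates is at most some $N=\operatorname{poly}(n,\ell,s)$ that does not depend on $\theta$.

*Step 3: The shifts.* Fix $x\notin W$ and draw the shifts independently and uniformly. Call a round of Step 1 *good* if $\operatorname{dist}(2^T\rho_i,\mathbb Z)\ge1/(2R)$ for all $i$. We have

$$2^T\rho_i=(v_i+1)/\gamma+\theta_k/\gamma,$$

and $v$ depends only on earlier shifts. Each coordinate therefore excludes at most one of the $R$ values of $\theta_k$. With probability at least $1-d^2/R\ge1/2$, all rounds are good.

In that case, all margins in rounds $1,\dots,K$ are positive. Indeed, if the simulation is exact before step $j$ of a digit extraction, then $\Delta/\nu\equiv2^j\rho_i\pmod 1$ in this step. Hence,

$$|\Delta|/\nu\ \ge\ \operatorname{dist}(2^j\rho_i,\mathbb Z)\ \ge\ 2^{j-T}\operatorname{dist}(2^T\rho_i,\mathbb Z)\ \ge\ 2/\Gamma.$$

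Together with (6), this gives $g_\theta(x)>0$ with probability at least $1/2$.

By Lemma 4.1, every $g_\theta$ has constant sign on each $(2N+1)$-cell. There are at most $2^L$ such cells for some polynomially bounded $L$. Choose one point outside $W$ from each cell that contains such a point. Let $G$ be the sum of $L+2$ independent copies of $g_\theta$. With probability at least $3/4$, it is positive at all chosen points, and thus on all of $\mathbb R^n\setminus W$. ∎

### 4.2. From Penalty Functions to Problems without Coupling Constraints

A follower can evaluate a max-circuit if every gate is written as a difference of two convex functions. Hertrich and Loho [12] use the same splitting for neural networks.

**Lemma 4.3.** *Let $X$ be a rational polytope and $c$ a rational vector. Let a max-circuit compute a function $G\ge0$ that has a zero in $X$. In polynomial time, one can construct a standard problem without coupling constraints, with leader set $X$, that has the same optimal solutions and value as*

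$$\min\{c^\top x: x\in X,\ G(x)=0\}. \tag{7}$$

*For every $x\in X$, its follower has a compact feasible set and exactly one optimal solution. In particular, its optimistic and pessimistic versions coincide.*

*Proof.* Let the circuit have $N$ gates. We write every input and gate as $u=u^+-u^-$. For an input $u$, we use the pair $(u,0)$. For the gates, we use

$$\begin{aligned}
u+v&:\ (u^++v^+,\ u^-+v^-), & u/2&:\ (u^+/2,\ u^-/2),\\
u-v&:\ (u^++v^-,\ u^-+v^+), & \max\{u,v\}&:\ (\max\{u^++v^-,\,v^++u^-\},\ u^-+v^-).
\end{aligned}$$

On $X$, all these numbers have absolute value at most $U=2^N\max_{x\in X}\|(1,x)\|_\infty$.

The follower has two variables per gate. Each is bounded from above by $U$ and from below by the corresponding expression in the earlier variables, where a maximum gives two inequalities. The follower minimizes the sum of all variables. The expressions are nondecreasing in the earlier variables, so the true values form the componentwise smallest feasible point. This point is the unique optimal solution, and the feasible set is compact.

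The leader can therefore minimize $c^\top x+\kappa G(x)$, which is linear in $x$ and in the two variables of the output gate. It remains to choose $\kappa$.

Take a polynomially bounded $\ell\ge2N+1$ such that $X$ is described by inequalities from $\mathcal H_\ell$. The closures of the $\ell$-cells in $X$ are polytopes that cover $X$, and $G$ is affine on each of them. By Cramer's rule and Lemma 4.1, the value of $G$ at a vertex of such a polytope is either zero or at least $\tau=2^{-N-n\ell}/n!$. Set

$$\kappa=\Big(1+\max_{x\in X}c^\top x-\min_{x\in X}c^\top x\Big)\Big/\tau.$$

At a vertex with $G>0$, the penalized objective exceeds the value of (7). At a vertex with $G=0$, it is at least this value. By taking convex combinations within a cell, we see that it is at least the value of (7) on all of $X$, and strictly larger wherever $G>0$. ∎

We can now combine the three steps.

**Theorem 4.4.** *For every feasible instance of (2), there are standard problems without coupling constraints, of polynomial size and with optimal value $v^*$, as follows.*

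1. *There is one with a single additional leader variable whose solution set projects onto $\mathcal L$.*
2. *If $\mathcal F$ is closed, there is one in the original leader variables with solution set $\mathcal S=\mathcal L$.*
3. *If $\mathrm{NP}\subseteq\mathrm{P/poly}$, there is one in the original leader variables with solution set $\mathcal L$.*

*Each can be read as optimistic or as pessimistic. In the first two cases, a randomized polynomial-time algorithm outputs such a problem with probability at least $3/4$.*

*Proof.* We apply Proposition 4.2 to a suitable set $W$ and then use Lemma 4.3. By Lemma 2.2, the parameter $\ell$ is polynomially bounded in each case.

For the first claim, take the leader set $X\times[0,2^r]$ and $W=\bigcup_\pi P_\pi\times\{\pi\}$. This set projects onto $\operatorname{cl}\mathcal F$, and membership in it is decidable in polynomial time.

For the other two claims, take $W=\operatorname{cl}\mathcal F=\bigcup_\pi P_\pi$. If $\mathcal F$ is closed, membership is decidable in polynomial time. In general, it is in NP and thus has polynomial-size circuits if $\mathrm{NP}\subseteq\mathrm{P/poly}$. ∎

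Storing many bits in one leader variable, as in the first claim, is also the idea behind the hardness result of Sugishita and Carvalho [21]. The second claim covers the setting of [11], where $\mathcal F$ is closed by Lemma 2.1 applied with a zero objective. For bounded $X$, polynomial size can thus be achieved there without auxiliary leader variables.

The theorem also settles when the optimal solutions themselves can be preserved.

**Corollary 4.5.** *For a solvable instance of (2), the set $\mathcal S$ is a projection of the solution set of a standard problem if and only if it is closed. In this case, it is the solution set of a standard problem of polynomial size, in the original leader variables, and without coupling constraints.*

*Proof.* Necessity follows from Lemma 2.1. If $\mathcal S$ is closed, replace $X$ by $X\cap\{x:c^\top x=v^*\}$. Since $v^*$ has polynomial size, so does the new instance. Its feasible set is $\mathcal S$, and the second claim of Theorem 4.4 applies. ∎

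Finally, the lower and upper bounds meet.

**Theorem 4.6.** *The following statements are equivalent.*

1. *$\mathrm{NP}\subseteq\mathrm{P/poly}$.*
2. *For every feasible instance of (2), $\mathcal L$ is the solution set of a standard problem of polynomial size, in the original leader variables, and without coupling constraints.*
3. *For every solvable instance of type I with one coupling constraint, $\mathcal L$ is the solution set of a standard problem of polynomial size in the original leader variables.*
4. *The third statement holds with type II in place of type I.*

*Proof.* The first statement implies the second by Theorem 4.4. The second implies the last two. For the instances $\mathcal I_{N,k}$, we have $\mathcal L=\operatorname{cl}\mathcal S$. Hence, each of the last two statements implies the first by Theorem 3.3. ∎

## 5. Conclusion

For bounded, solvable problems of the form (2), pessimistic coupling constraints can be replaced by a standard problem exactly if the solution set is closed. Polynomial size and the original leader variables then suffice. For limit solutions, the threshold lies between zero and one additional leader variable: one always permits polynomial size, whereas zero does so for all instances if and only if $\mathrm{NP}\subseteq\mathrm{P/poly}$. No polynomial-time optimistic standard reformulation can also record whether the infimum is attained, unless the polynomial hierarchy collapses.

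The reformulations of Section 4 use large numbers and serve to show that the lower bound is tight. We do not propose them for computation. We leave open whether the randomness in Proposition 4.2 can be removed and whether Theorem 4.4 extends to unbounded sets $X$.
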